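# An Exact Convergence Margin for Integral Control on Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Sarlette and Ling showed that PID control rejects a constant input bias for a fully actuated double integrator on a Lie group when $k_i<k_d$. We find the exact limit of such convergence for linear controller and actuator dynamics of any finite order, provided they act identically on all axes and satisfy low-gain stability and nondegeneracy conditions. A margin $L_*$ is read off the convex hull of a Popov-type locus. If the second derivatives of the error function along one-parameter subgroups are bounded above by $L<L_*$, then on every Lie group all solutions converge to the critical set. For each positive $L>L_*$, some left-invariant metric and some error function with this bound produce a periodic solution on $SO(5)\times SO(2)$. No such converse holds on vector spaces. For PID control the condition $k_i<k_d$ is relaxed to $k_pL(k_i-k_d)<k_ik_d^2$. With the standard error functions on $SO(3)$ and $SE(3)$, local exponential stability of the PID loop implies almost global stability, even with a first-order actuator lag.

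## I. INTRODUCTION

The attitude of a satellite and the pose of a vehicle evolve on Lie groups. There, proportional feedback is the gradient of an error function, and integral action needs its own definition because configurations cannot be summed. Zhang, Sarlette and Ling [1] defined it by integrating the P or PD command in the Lie algebra. For fully actuated single and double integrators with a constant input bias, they proved convergence to the critical set of the error function, in the second-order case under the condition $k_i<k_d$. They noted that their conditions are only sufficient, and they expected the results to survive actuator dynamics.

The present paper determines how far the gains and the dynamics can be pushed. As in [1], the system is fully actuated, has no gyroscopic terms, and has the same linear dynamics on each axis. These dynamics may now have any finite order, subject to assumptions (A1)–(A3) of Section III. We associate a margin $L_*$ to them and compare it with an upper bound $L$ on the Hessian of the error function.

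- If $L<L_*$, convergence is global on every Lie group (Proposition 1).
- If $L>L_*$, it fails for some metric and error function on the compact group $SO(5)\times SO(2)$ (Proposition 2). Thus $L_*$ is the largest margin valid on all Lie groups.
- For the PID controller of [1], with or without a first-order lag, the criterion reduces to the Routh–Hurwitz test. It is then sharp on any group where $L$ is attained at the target (Corollary 3).

The borderline case $L=L_*$ is not decided.

Earlier gain conditions for integral control on Lie groups are sufficient ones. State-dependent biases are treated in [2], with $k_d-k_i$ large. A covariant integrator, which accommodates inertia terms and constraints that we omit, is studied in [3, 4]. Linear dynamics of arbitrary order appear in the observers of [5], under a strict positive realness assumption that we do not need. On vector spaces, Zhao, Zhu and Guo [6] recently obtained exact PID gain regions under one-sided derivative bounds. Their nonlinearity lies in the plant and has symmetric Jacobians, whereas ours passes through the integrator and in general has a nonsymmetric Jacobian.

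Our sufficiency proof adapts classical tools. The frequency inequality is of the type introduced by Yakubovich [7] and used for pendulum-like systems by Leonov and coauthors [8]. Its agreement with the linear test in low order parallels Barabanov's work on the Kalman problem [9]. The Lyapunov function comes from quadratic differential forms [10].

The main new ingredient is the converse. Interpolating a cycle by an envelope of affine functions is familiar on vector spaces. Related constructions give exactness of the Zames–Falb test [11] in discrete time and unrestricted dimension [12], and cycles of optimization methods [13]. We show that a Lie bracket removes the obstructions to this interpolation that Zames–Falb multipliers express.

## II. PRELIMINARIES AND NOTATION

### A. Error functions on Lie groups

Let $G$ be a connected Lie group whose Lie algebra $\mathfrak g$ carries a scalar product, not necessarily $Ad$-invariant. The target is the identity $e$. Velocities and gradients are left-invariant: we write $\xi=g^{-1}\dot g$ and define $y=\operatorname{grad}\phi(g)\in\mathfrak g$ by
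$$y\cdot X=X\phi(g):=\tfrac{d}{d\varepsilon}\phi(g\exp\varepsilon X)\big|_{\varepsilon=0},\qquad X\in\mathfrak g .$$

An *error function* is a smooth $\phi:G\to[0,\infty)$ with compact sublevel sets, whose only local minimum is $\phi(e)=0$. It is *Morse–Bott* if its critical set is a locally finite union of disjoint submanifolds with nondegenerate Hessian in the normal directions. It is *Morse* if these submanifolds are points.

A function has *Hessian bound* $L>0$ if $X^2\phi\le L\|X\|^2$ on $G$ for all $X\in\mathfrak g$. No lower bound is imposed. Along any motion, an error function with this bound satisfies
$$\dot\phi=y\cdot\xi,\qquad \dot y\cdot\xi\le L\|\xi\|^2,\qquad \|y\|^2\le 2L\phi . \tag{1}$$
Indeed, $\dot y\cdot\xi$ equals $X^2\phi$ for $X=\xi$, and $0\le\phi(g\exp(-y/L))\le\phi(g)-\|y\|^2/(2L)$.

We say that $\phi$ has *slope bound* $M$ if $\|\dot y\|\le M\|\xi\|$ along every motion. On a compact group every smooth function has both kinds of bound.

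**Example SO(3).** Take $\phi(Q)=\frac12\operatorname{tr}(I-Q)$ and identify $\mathfrak g$ with $\mathbb R^3$. If $Q$ is the rotation by $\theta$ about the unit axis $n$, then
$$X^2\phi=\tfrac12(1+\cos\theta)\|X\|^2-\tfrac12(1-\cos\theta)(n\cdot X)^2 .$$
So $L=1$, and this bound is attained at the target. The other critical points form the surface $\theta=\pi$, where the Hessian has rank one. Hence $\phi$ is Morse–Bott.

### B. Integral control with actuator dynamics

We collect the plant, actuator and controller states other than $g$ in $w\in\mathfrak g^m$, $m\ge1$. With a constant bias $u_B\in\mathfrak g$, the closed loop is
$$g^{-1}\dot g=\xi=Cw-Dy+D_0u_B,\qquad \dot w=Aw-By+B_0u_B . \tag{2}$$
The matrices are real and act blockwise, with $A\in\mathbb R^{m\times m}$ and $(A,B)$ controllable. *Integral action* means that for each bias there is a state $w_B$ with $Aw_B+B_0u_B=0$ and $Cw_B+D_0u_B=0$.

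Put $p(s)=\det(sI-A)$, define $q$ by $q/p=C(sI-A)^{-1}B+D$, and write $\partial=d/dt$. In controller canonical form, (2) becomes
$$p(\partial)z=-y,\qquad \xi=q(\partial)z, \tag{3}$$
where $(z,\dot z,\dots,z^{(m-1)})$ are linear coordinates for $w-w_B$. The bias has disappeared. We may multiply $p$ and $q$ by a common positive constant.

**Example PID.** With positive gains and an actuator lag $T\ge0$, the controller of [1] gives
$$\dot\xi=F+F_B,\qquad T\dot F+F=-k_py-k_d\xi+k_iF_i,\qquad \dot F_i=-k_py-k_d\xi . \tag{4}$$
The system studied in [1] is the case $T=0$. The state $w_B$ has $\xi=0$ and $F=k_iF_i=-F_B$, and
$$p=s^2(1+Ts)+k_d(s+k_i),\qquad q=k_p(s+k_i).$$
For $Tk_i\neq1$ these polynomials are coprime, so the realization is controllable.

## III. A DEFINITION OF THE CONVERGENCE MARGIN

Set $H=p/q$ and
$$a(\omega)=\operatorname{Re}H(i\omega),\qquad c(\omega)=\omega\operatorname{Im}H(i\omega),\qquad \chi_\lambda(s)=sp(s)+\lambda q(s).$$
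The functions $a$ and $c$ are even. If $\xi$ is a unit vector rotating in a plane at frequency $\omega$, then in steady state (3) gives $y\cdot\xi=-a$ and $\dot y\cdot\xi=c$. The polynomial $\chi_\lambda$ is the characteristic polynomial of the loop linearized at a critical point, along an eigendirection of the Hessian with eigenvalue $\lambda$.

We make three assumptions.

- **(A1)** The polynomial $q$ has no root on the imaginary axis.
- **(A2)** The polynomial $\chi_\lambda$ is Hurwitz for all small $\lambda>0$, and $a(\omega)>0$ for all small $\omega>0$.
- **(A3)** Either $a>0$ on $(0,\infty)$, or $a$ takes a negative value.

Assumption (A2) implies $q(0)>0$. It holds whenever $p$ is Hurwitz and $q(0)>0$, and also for the PI loop of [1], where $p=s$ and $q=k_p(s+k_i)$. Assumption (A3) only excludes a tangency. By (A1), $c(0)=0$, and for $\omega\ne0$ and real $\lambda$,
$$\chi_\lambda(i\omega)=0\iff (a(\omega),c(\omega))=(0,\lambda). \tag{5}$$

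**Definition 1:** Let $\mathcal K\subset\mathbb R^2$ be the convex hull of the locus $\{(a(\omega),c(\omega)):\omega\ge0\}$. The *convergence margin* is
$$L_*=\inf\{c:\ (a,c)\in\mathcal K,\ a<0\}\in[-\infty,+\infty],\qquad \inf\emptyset=+\infty .$$

By (5), linear stability is lost where the locus meets the positive vertical axis. The convergence margin replaces the locus by its convex hull. All the left-invariant loops proved convergent in [1] have $L_*=+\infty$.

## IV. CONVERGENCE ON LIE GROUPS

We call the target $(e,w_B)$ *almost globally stable* if it is locally exponentially stable and attracts all initial states outside a set of measure zero.

### A. Basic results

**Proposition 1 (below the margin):** Assume (A1)–(A3). On any connected Lie group with any scalar product, let $\phi$ be an error function with Hessian bound $L<L_*$. If $L_*=+\infty$, no Hessian bound is needed. Then, for every bias:

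1. Every solution of (2) is bounded, and $g(t)$ converges to the critical set of $\phi$.
2. If $p(0)\ne0$, or if the critical points are isolated, then $\xi\to0$ and $w\to w_B$.
3. If $\phi$ is Morse, or if $\phi$ is Morse–Bott and $p(0)\neq0$, then the target is almost globally stable.

*Proof.* **Step 1: a frequency inequality.** We claim that there are $\tau,\sigma\ge0$ and $L<\ell\le M$ with
$$\Pi(\omega):=a+\tau(c-\ell)+\sigma\big(\omega^2|H(i\omega)|^2-M^2\big)>0\quad\text{for all }\omega\ge0, \tag{6}$$
except that $\Pi(0)=0$ is allowed when $\tau=\sigma=0$.

If $L_*=+\infty$, then (A3) gives (6) with $\tau=\sigma=0$. In this case $\ell>0$ is arbitrary, and no bound on $\phi$ is used below.

Otherwise choose $L<\ell<\ell'<L_*$. The convex set $\mathcal K$ misses the open quadrant $\{a<0,\ c<\ell'\}$. A separating line gives $\tau_0a+\tau(c-\ell')\ge0$ on $\mathcal K$, with $\tau_0,\tau\ge0$ not both zero. Since $a$ takes a negative value, $\tau>0$. Evaluating at $\omega=0$ then shows $\tau_0>0$. Normalizing $\tau_0=1$ gives (6) with $\sigma=0$.

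Proposition 4 will reuse the remaining steps. We therefore write them for any $\sigma\ge0$, assuming the slope bound $M$ when $\sigma>0$.

**Step 2: the linear loops.** Let $\lambda\le\ell$, with $|\lambda|\le M$ if $\sigma>0$. By (5), a root $i\omega\neq0$ of $\chi_\lambda$ would give $a=0$, $c=\lambda$ and $\omega^2|H|^2=\lambda^2$, contradicting (6). Also $\chi_\lambda(0)=\lambda q(0)$. By (A2) and continuity of the roots, $\chi_\lambda$ is Hurwitz for $0<\lambda\le\ell$. For $\lambda<0$ it has no imaginary root and at least one positive root.

**Step 3: a Lyapunov function.** The function $|q(i\omega)|^2\Pi(\omega)$ is a nonzero, nonnegative, even polynomial of degree at most $2m+2$. Write it as $|r(i\omega)|^2$, where $r$ is a real polynomial with no root in the open left half-plane. The symmetric polynomial
$$\tfrac12\big[(1-\tau s)p(s)q(t)+(1-\tau t)p(t)q(s)\big]+\sigma st\,p(s)p(t)-(\tau\ell+\sigma M^2)q(s)q(t)-r(s)r(t)$$
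vanishes at $(s,t)=(i\omega,-i\omega)$. It therefore equals $(s+t)\sum_{j,k=0}^mW_{jk}s^jt^k$ for some real coefficients $W_{jk}$.

Define $W=\sum W_{jk}\,z^{(j)}\cdot z^{(k)}$, a quadratic form in $(w-w_B,y)$. For any smooth $z$, with $y$ and $\xi$ given by (3), the factorization says that
$$\dot W=-y\cdot\xi+\tau\big(\dot y\cdot\xi-\ell\|\xi\|^2\big)+\sigma\big(\|\dot y\|^2-M^2\|\xi\|^2\big)-\|r(\partial)z\|^2 . \tag{7}$$
By (1), the function $V=\phi+W$ satisfies $\dot V\le-\|r(\partial)z\|^2$ along the solutions of (2).

**Step 4: compact sublevel sets.** We show that $U=W+\|y\|^2/(2\ell)$ is positive definite. Solve $\chi_\ell(\partial)z=0$ from any nonzero initial data $(z,\dots,z^{(m)})$. This solution decays, and the signals (3) satisfy $\dot y=\ell\xi$. Then (7) gives $\dot U\le-\|r(\partial)z\|^2$, so
$$U(0)\ge\int_0^\infty\|r(\partial)z\|^2dt>0 .$$
The last inequality holds because $r$ and $\chi_\ell$ have no common root.

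If $\tau+\sigma>0$, then (1) yields $V\ge(1-L/\ell)\phi+U$. If $\tau=\sigma=0$, the polynomial of Step 3 has degree at most $m$ in each variable, so $W$ depends only on $w-w_B$. Setting $y=0$ in $U$ shows that $W$ is then positive definite. In both cases $V$ has compact sublevel sets, and all solutions are bounded.

**Step 5: limit sets.** By LaSalle's principle, each limit set consists of solutions that are bounded on $\mathbb R$ and satisfy $r(\partial)z=0$. The only possible imaginary root of $r$ is $0$, so $z$ is constant.

If $p(0)\ne0$, then $\Pi(0)>0$ and hence $z=0$. In every case $y=-p(0)z=0$. If the critical points are isolated, then $g$ is constant, so $q(0)z=\xi=0$ and again $z=0$. This proves items 1 and 2.

**Step 6: the undesired equilibria.** Under the hypotheses of item 3, each limit set lies in $\mathcal C\times\{w_B\}$ for one of the countably many compact components $\mathcal C$ of the critical set. Diagonalizing the Hessian splits the linearization at a point of $\mathcal C$ into blocks with characteristic polynomials $\chi_\lambda$, to which Step 2 applies.

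The eigenvalue $\lambda=0$ occurs only in directions tangent to $\mathcal C$, and only when $p(0)\ne0$. Each such direction contributes a simple zero root. There are no other imaginary roots, so $\mathcal C\times\{w_B\}$ is normally hyperbolic.

At $e$ all $\lambda$ are positive, which gives local exponential stability. On any other component some $\lambda$ is negative, since otherwise its points would be local minima. By the stable manifold theorem [14, Theorem 4.1], solutions that stay near a compact normally hyperbolic manifold with an unstable direction lie on a $C^1$ submanifold of positive codimension. The preimages of these submanifolds under the flow at integer times form a null set, which contains every initial state not attracted to the target. $\square$

The next result shows that the convex hull in Definition 1 cannot be avoided.

**Proposition 2 (above the margin):** Assume (A1)–(A3) and let $L>\max(L_*,0)$. On $G=SO(5)\times SO(2)$ there are a scalar product and an error function with Hessian bound $L$ such that, for every bias, (2) has a periodic solution along which $\operatorname{grad}\phi$ never vanishes.

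*Proof.* We build the motion on a nilpotent group, transfer it to $SO(5)$, and use the circle to remove unwanted local minima. Fix $\ell$ with $\max(L_*,0)<\ell<L$.

**Step 1: frequencies and amplitudes.** Some point of $\mathcal K$ has $a<0$ and $c<\ell$. It lies in a polygon with vertices on the locus. Moving it down to the boundary of that polygon gives frequencies $\omega_3,\omega_4$ and weights $\mu_3,\mu_4\ge0$ with
$$\sum_{k=3,4}\mu_ka(\omega_k)<0,\qquad \sum_{k=3,4}\mu_k\big(\ell-c(\omega_k)\big)>0 .$$
By continuity and (A2), we may assume that $\omega_k=n_k\nu$ with positive integers $n_3,n_4$, where $\nu>0$ is so small that
$$a(\nu),\,a(2\nu)>0,\qquad c(\nu),\,c(2\nu)<\ell/2 .$$

Put $(n_1,n_2,n_5)=(-1,2,1)$. For $k=1,\dots,5$ write $\omega_k=n_k\nu$, $a_k=a(\omega_k)$, $c_k=c(\omega_k)$ and
$$\Lambda_k=-i\omega_kH(i\omega_k)=c_k-i\omega_ka_k .$$
Note that $\Lambda_5\ne0$. Take $r_1=r_2=1$ and $r_5=-\overline{\Lambda_5}/|\Lambda_5|$. Take $r_3,r_4\ge0$ with $n_k^2r_k^2$ proportional to $\mu_k$, choosing the positive proportionality factor so that the first relation below holds:
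$$\sum_{k=1}^5n_k^2|r_k|^2a_k=0,\qquad \sum_{k=1}^5n_k^2|r_k|^2(\ell_k-c_k)>0 . \tag{8}$$
Here $\ell_k=\ell$ for $k\le4$ and $\ell_5=0$. The second relation holds because the indices $1,2,5$ contribute $\ell-2c(\nu)+4(\ell-c(2\nu))>0$.

**Step 2: a closed curve in a nilpotent group.** For $\kappa>0$, let $N$ be $\mathbb C^5$ with the scalar product $x\cdot x'=\operatorname{Re}\sum\bar x_kx_k'$ and the group law
$$x\circ x'=x+x'+\kappa(x_1x_2'-x_2x_1')\,\mathbf e_5 .$$
Its exponential map is the identity, and its bracket is $[x,x']_0=2\kappa(x_1x_2'-x_2x_1')\mathbf e_5$. Write $\pi x=(x_1,\dots,x_4,0)$.

Consider the closed curve
$$\gamma(\theta)=\big(r_ke^{in_k\theta}\big)_{k=1}^5+3\kappa e^{i\theta}\mathbf e_5,\qquad\theta=\nu t .$$
Its left velocity $\dot\gamma-\frac12[\gamma,\dot\gamma]_0$ has components $i\omega_kr_ke^{in_k\theta}$. It therefore yields a periodic solution of (3) if the gradient along it is
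$$y^\circ(\theta)=\big(\Lambda_kr_ke^{in_k\theta}\big)_{k=1}^5 .$$

Define the affine functions of $x$
$$h_\theta(x)=\big(y^\circ(\theta)-\ell\,\pi\gamma(\theta)\big)\cdot\big(\gamma(\theta)^{-1}\circ x\big).$$
The left gradient of $\frac\ell2\|\pi x\|^2+h_\theta(x)$ at $\gamma(\theta)$ is $y^\circ(\theta)$. Since $n_1+n_2=n_5$, the rotations $\operatorname{diag}(e^{in_k\theta})$ are isometric automorphisms of $N$. Hence $f(u)=h_\theta(\gamma(\theta+u))$ does not depend on $\theta$.

The fifth coordinate of $\gamma(0)^{-1}\circ\gamma(u)$ is
$$r_5(e^{iu}-1)+\kappa\big(3e^{iu}-3-e^{2iu}+e^{-iu}\big),$$
and the last parenthesis has real part $-2(1-\cos u)^2$. Since $y^\circ_5(0)=-|\Lambda_5|$, we obtain
$$f(u)=\sum_{k=1}^5|r_k|^2\Big[(\ell_k-c_k)(1-\cos n_ku)-\omega_ka_k\sin n_ku\Big]+2\kappa|\Lambda_5|(1-\cos u)^2 . \tag{9}$$
The sum does not depend on $\kappa$. By (8), it has a double zero at $u=0$ with positive second derivative, so it is positive for small $u\ne0$. We fix $\kappa$ so large that $f(u)>0$ for all $u\notin2\pi\mathbb Z$.

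**Step 3: a function with nearly the right gradient.** For $\beta>0$ set
$$\psi_\beta(x)=\frac\ell2\|\pi x\|^2-\frac1\beta\log\int_0^{2\pi}e^{-\beta h_\theta(x)}d\theta .$$
The second term, including its sign, is smooth, concave and Lipschitz on $\mathbb C^5$. Each curve $\varepsilon\mapsto x\circ\varepsilon X$ is affine in $\varepsilon$ and projects to $\pi x+\varepsilon\pi X$. Therefore $\psi_\beta$ has Hessian bound $\ell$ on $N$.

At $\gamma(\theta)$, the differential of the second term is the average of $dh_{\theta-u}$ with weight proportional to $e^{-\beta f(u)}$. These weights concentrate at $u=0$ as $\beta\to\infty$. Thus
$$\operatorname{grad}\psi_\beta(\gamma(\theta))\to y^\circ(\theta)\quad\text{uniformly, with all $\theta$-derivatives.} \tag{10}$$

We next make the support compact. Let $\Gamma=(1+\|\pi x\|^4+|x_5|^2)^{1/4}$. For unit $X$, the line $x\circ\varepsilon X$ has speed $O(1)$ in $\pi x$ and $O(\Gamma)$ in $x_5$. Hence
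$$\psi_\beta=O(\Gamma^2),\quad X\psi_\beta=O(\Gamma),\quad X\log\Gamma=O(\Gamma^{-1}),\quad X^2\log\Gamma=O(\Gamma^{-2}).$$
Take a smooth $\eta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, and set $\psi=\eta(R^{-1}\log\Gamma)\,\psi_\beta$. By the product rule, $\psi$ has Hessian bound $\ell+O(1/R)$ for fixed $\beta$. It has compact support, and for large $R$ it equals $\psi_\beta$ near $\gamma$.

**Step 4: transfer to $SO(5)$.** We use a Lie algebra contraction. Write $\mathfrak{so}(5)=\mathfrak p\oplus\mathfrak{so}(4)$, where $\mathfrak p\cong\mathbb C^2$ consists of the matrices supported in the last row and column and has coordinates $(x_1,x_2)$. The bracket maps the real exterior square $\bigwedge^2\mathfrak p$ isomorphically onto $\mathfrak{so}(4)$. The form $2\kappa(x_1x_2'-x_2x_1')$ thus defines a real-linear surjection $\mathfrak{so}(4)\to\mathbb C$. Take it as the coordinate $x_5$, and complete it to real-linear coordinates $(x_3,x_4,x_5)\in\mathbb C^3$ on $\mathfrak{so}(4)$.

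Define $P_\delta:\mathbb C^5\to\mathfrak{so}(5)$ by
$$P_\delta x=(\delta^2x_1,\delta^2x_2,\delta^3x_3,\delta^3x_4,\delta^4x_5),$$
and give $\mathfrak{so}(5)$ the scalar product that makes $P_\delta$ an isometry. As $\delta\to0$, the bracket $P_\delta^{-1}[P_\delta\,\cdot,P_\delta\,\cdot]$ tends to $[\cdot,\cdot]_0$. Indeed, brackets of two vectors of $\mathfrak p$ have order $\delta^4$, and all other brackets are $O(\delta^5)$.

On any fixed ball, $x\mapsto\exp(P_\delta x)$ is a chart of $SO(5)$ for small $\delta$. In this chart the left velocity is $\sum_{j\ge0}(-\operatorname{ad}_x)^j\dot x/(j+1)!$, with the rescaled bracket. The left-invariant vector fields therefore converge to those of $N$, with all derivatives. So $\psi$, extended by zero, has Hessian bound $\ell+O(1/R)+o(1)$ on $SO(5)$ as $\delta\to0$.

**Step 5: making the solution exact.** Let $\gamma_\rho$ be $\gamma$ with $r_3$ and $r_4$ multiplied by $\rho$, viewed in this chart, and let $\xi_{\delta,\rho}$ be its left velocity. By (A1), the equation $q(\partial)z=\xi_{\delta,\rho}$ has a unique solution of period $2\pi/\nu$. Put $y_{\delta,\rho}=-p(\partial)z$. By Fourier series, these signals and their time derivatives depend continuously on $(\delta,\rho)$, with $\delta=0$ corresponding to $N$.

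By (8), the integral $\oint y_{0,\rho}\cdot\xi_{0,\rho}\,dt$ is a positive multiple of $\rho^2-1$. The intermediate value theorem gives $\rho=\rho(\delta)\to1$ with $\oint y_{\delta,\rho}\cdot\xi_{\delta,\rho}\,dt=0$.

Let $\zeta(\theta)$ be the covector along $\gamma_\rho$ that represents $y_{\delta,\rho}-\operatorname{grad}\psi$ in the chart. Both terms have zero circulation, so $b(\theta)=\int_0^\theta\zeta\cdot d\gamma_\rho$ is periodic. Fix a smooth cutoff $\eta_0$, equal to $1$ near $\gamma$ and compactly supported in $\{x_1\ne0\}$. With $\vartheta=-\arg x_1$, define
$$\phi_0(x)=\psi(x)+\eta_0(x)\Big[b(\vartheta)+\zeta(\vartheta)\cdot\big(x-\gamma_\rho(\vartheta)\big)\Big].$$
At $\gamma_\rho(\theta)$ we have $\vartheta=\theta$, and the added term has differential $\zeta(\theta)$. Hence $\operatorname{grad}\phi_0=y_{\delta,\rho}$ along the curve, which is now an exact periodic solution. This gradient never vanishes for small $\delta$, because $\|y^\circ\|\ge|\Lambda_5|$.

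The second derivatives of the added term are $O(\|\zeta\|_{C^2})$, with a constant independent of $\beta$, $R$ and small $\delta$. As $\delta\to0$, $\zeta$ tends in $C^2$ to the covector representing the error in (10). Choosing first $\beta$ large, then $R$ large, then $\delta$ small, we obtain a Hessian bound $L_0<L$ for $\phi_0$.

**Step 6: a single local minimum.** Let $\phi_1$ be a positive multiple of $\operatorname{tr}(I-Q)$ on $SO(5)$, small enough to have Hessian bound $L_0$. Its only local minimum is $I$, since shrinking the rotation angles of any other $Q$ decreases it. Choose a constant $K$ with $\phi_0+K>\phi_1$ everywhere, and set
$$\phi(Q,\alpha)=\phi_1(Q)+\tfrac12(1-\cos\alpha)\big(\phi_0(Q)+K-\phi_1(Q)\big)$$
on $SO(5)\times SO(2)$. Critical points have $\alpha=0$ or $\alpha=\pi$, and the latter are strict maxima in $\alpha$. So the only local minimum is $\phi(I,0)=0$, and $\phi$ is an error function.

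In the direction $(X,\dot\alpha)$, the second derivative of $\phi$ is at most $L_0\|X\|^2+K'\|X\||\dot\alpha|+K'\dot\alpha^2$ for some constant $K'$. For large $J$, this gives Hessian bound $L$ in the squared norm $\|X\|^2+J\dot\alpha^2$. At $\alpha=\pi$ the gradient is $(\operatorname{grad}\phi_0,0)$, so the periodic solution of Step 5 persists there. $\square$

The decisive term is the last one in (9). It comes from the Lie bracket and is absent on a vector space. Section V.C shows that this difference is real.

### B. Direct extensions

For the PID loop (4) we have
$$\chi_\lambda=Ts^4+s^3+k_ds^2+(k_ik_d+k_p\lambda)s+k_ik_p\lambda .$$
For $\lambda>0$, the Routh–Hurwitz test says that $\chi_\lambda$ is Hurwitz exactly when
$$\Delta(\lambda):=(k_ik_d+k_p\lambda)\big(k_d-T(k_ik_d+k_p\lambda)\big)-k_ik_p\lambda>0 ,$$
and that it has a root with positive real part when $\Delta(\lambda)<0$.

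**Corollary 3 (PID control):** Let $\phi$ be an error function with Hessian bound $L$ on any connected Lie group. If $\Delta(L)>0$, then for every bias all solutions of (4) converge to the set where $\operatorname{grad}\phi=0$, $\xi=0$ and $F_i=-F_B/k_i$. If moreover $\phi$ is Morse–Bott, the target is almost globally stable. Conversely, if $L$ is an eigenvalue of the Hessian at $e$ and $\Delta(L)<0$, the target is unstable.

*Proof.* The last claim follows by linearization. Suppose $\Delta(L)>0$. This forces $Tk_i<1$, so $p$ is Hurwitz and coprime to $q$. With $v=\omega^2$,
$$k_pa=k_d-Tv-\frac{k_i(1-Tk_i)\,v}{k_i^2+v},\qquad k_pc=\frac{(1-Tk_i)\,v^2}{k_i^2+v}.$$
As functions of $v$, $a$ is convex and strictly decreasing, while $c$ is convex and strictly increasing. In particular (A1)–(A3) hold. If $a$ has no zero, then $L_*=+\infty$.

Otherwise let $v_0$ be its zero and let $c_0>0$ be the value of $c$ there. By Jensen's inequality, any convex combination of locus points with negative mean $a$ has mean $v$ above $v_0$, and hence mean $c$ above $c_0$. Thus $L_*=c_0$.

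Since $\Delta$ is concave and positive at $0$ and $L$, the polynomial $\chi_\lambda$ is Hurwitz for $0<\lambda\le L$. By (5), $\chi_{c_0}$ is not Hurwitz. Hence $L<L_*$, and Proposition 1 applies. $\square$

Without lag, the condition $\Delta(L)>0$ reads
$$k_pL\,(k_i-k_d)<k_ik_d^2 . \tag{11}$$
It contains the region $k_i<k_d$ of [1], and it allows every integral gain as soon as $k_d^2\ge k_pL$.

For actuators of higher order the margin can be nonpositive, and a Hessian bound alone then guarantees nothing. A slope bound restores convergence when the actuator is fast.

**Proposition 4 (fast actuators):** Let the error function $\phi$ have Hessian bound $L$ and a finite slope bound, and let the gains satisfy (11). Let $n/d$ be a stable proper transfer function in lowest terms, without imaginary zeros, with $n(0)=d(0)=1$. Replace the lag in (4) by a minimal realization of $n(\varepsilon s)/d(\varepsilon s)$. Then the convergence and almost global stability statements of Corollary 3 hold for all small $\varepsilon>0$.

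*Proof.* Now $p_\varepsilon=s^2d(\varepsilon s)+k_d(s+k_i)n(\varepsilon s)$ and $q_\varepsilon=k_p(s+k_i)n(\varepsilon s)$, which are coprime for small $\varepsilon$. Two roots of $p_\varepsilon$ tend to those of $s^2+k_ds+k_ik_d$. The others, multiplied by $\varepsilon$, tend to those of $d$. So $p_\varepsilon$ is Hurwitz, and (A1) and (A2) hold.

For the ideal loop, (6) holds strictly on $[0,\infty)$ with $\sigma=0$. Take a slope bound $M\ge\ell$. Since $\omega^2|H|^2\to\infty$, inequality (6) still holds for some small $\sigma>0$, which we fix. With the actuator,
$$k_pH_\varepsilon=k_d+\frac{s^2\,d(\varepsilon s)}{(s+k_i)\,n(\varepsilon s)} .$$
As $n/d$ is bounded on the imaginary axis, $|H_\varepsilon(i\omega)|$ grows at least linearly in $\omega$, uniformly in $\varepsilon$. The term $\sigma\omega^2|H_\varepsilon|^2$ therefore dominates the others in (6) on an interval $[\Omega,\infty)$ independent of $\varepsilon$. On $[0,\Omega]$, $H_\varepsilon\to H$ uniformly. Thus (6) holds for small $\varepsilon$, and Steps 2–6 of the proof of Proposition 1 apply. $\square$

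For PI control the locus starts at the origin, so the margin is either infinite or nonpositive. For instance, an actuator $1/(1+T_1s+T_2s^2)$ with $0<k_iT_1<1$ and $T_2\ge0$ gives a loop satisfying (A1)–(A3), with
$$a(\omega)=\frac{\omega^2(1-k_iT_1-T_2\omega^2)}{k_p(k_i^2+\omega^2)} .$$
If $T_2=0$, convergence to the critical set holds for every error function. If $T_2>0$, Proposition 2 produces periodic solutions under arbitrarily small Hessian bounds.

## V. APPLICATION EXAMPLES

### A. Satellite attitude

Take $\phi=\frac12\operatorname{tr}(I-Q)$ on $SO(3)$. By Section II.A and Corollary 3, the loop (4) is almost globally stable when $\Delta(1)>0$ and unstable when $\Delta(1)<0$. Local exponential stability thus implies almost global stability, for a bias of any size.

The simulations in [1] use $k_p=0.04$ and $k_d=0.2$, for which the analysis there requires $k_i<0.2$. Since $k_d^2=k_p$, condition (11) holds for every $k_i>0$. With the value $k_i=0.01$ used there, almost global stability persists for all lags $T<2000/441\approx4.54$, and the target is unstable for longer lags.

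### B. Pose of an underwater vehicle

On $SE(3)$, with position $x$, the standard error function is $\frac12\operatorname{tr}(I-Q)+\frac12\|x\|^2$. It has no Hessian bound, but the loop (4) is a cascade. Its rotational part is the satellite loop above, so the angular velocity $\xi_R$ tends to zero when $\Delta(1)>0$.

The translational gradient $P=Q^Tx$ obeys $\dot P=\xi_x-\xi_R\times P$, where $\xi_x$ is the body-frame translational velocity. After subtracting $w_B$, the translational subsystem is therefore linear. Its matrix is a constant Hurwitz matrix, with characteristic polynomial $\chi_1^3$, plus a term that tends to zero. All its solutions decay exponentially. The target is again almost globally stable when $\Delta(1)>0$ and unstable when $\Delta(1)<0$.

### C. A loop that separates Lie groups from vector spaces

Consider a unit lag and a PID controller with separate integral gains on its two terms, a variant mentioned in [1]:
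$$\dot\xi=F+F_B,\qquad \dot F+F=-y-\tfrac52\xi+F_i,\qquad \dot F_i=-y-\xi .$$
Here $p=s^3+s^2+\frac52s+1$ and $q=s+1$. With $v=\omega^2$,
$$a=\frac{(2-v)(v+\frac12)}{1+v},\qquad c=\frac{3v}{2(1+v)} .$$
The linear loop is stable for $0<\lambda<1$. However, $a\to-\infty$ while $0\le c<\frac32$, so mixing $\omega=0$ with a high frequency gives $L_*=0$. Proposition 2 yields periodic solutions for every $L>0$.

On $G=\mathbb R^n$, in contrast, no nonconstant periodic solution exists when $L\le\frac23$. The argument is of Zames–Falb type. Let $x(t)$ be the configuration along a periodic solution, with Fourier coefficients $x_\omega$. Then $y_\omega=(c-i\omega a)x_\omega$ for $\omega\ne0$. Since $y\cdot\xi$ has zero mean, $\sum\|x_\omega\|^2va=0$.

By concavity of $\phi-\frac L2\|x\|^2$, the mean of $(y-Lx)(t)\cdot(x(t+u)-x(t))$ is nonnegative for every $u$. That is,
$$\sum_{\omega\ne0}\|x_\omega\|^2\big[(L-c)(1-\cos\omega u)-\omega a\sin\omega u\big]\ge0 .$$
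Integrate against $e^{-u}$ over $u>0$, and add one third of the zero-mean identity. This gives
$$\sum_{\omega\ne0}\|x_\omega\|^2\frac{v}{1+v}\Big[L-c-\frac{2-v}{3}\,a\Big]\ge0 .$$
But for $v>0$,
$$c+\frac{2-v}{3}\,a=\frac23+\frac{v(2v^2-7v+9)}{6(1+v)}>\frac23 .$$
Hence $x_\omega=0$ for all $\omega\neq0$, and by (A1) the solution is constant.

## VI. CONCLUSIONS

For fully actuated loops with identical linear dynamics on all axes and satisfying (A1)–(A3), the convex hull of one planar curve gives the exact Hessian threshold for bias rejection on all Lie groups. For the PID controller of [1] with at most one actuator pole, this threshold is the linear stability limit.

Several questions remain open. We have not treated $L=L_*$. For general dynamics, a given group such as $SO(3)$ may have a larger margin than $L_*$. We do not know whether (6) is also necessary when a slope bound is prescribed. Gyroscopic terms and underactuation lie outside the present analysis.
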